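\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\bs}{\mathbf s}
\newcommand{\bS}{\mathbf S}
\newcommand{\bX}{\mathbf X}
\newcommand{\hs}{\hat{\mathbf s}}
\newcommand{\ts}{\tilde{\mathbf s}}
\newcommand{\cO}{\mathcal O}
\newcommand{\cL}{\mathcal L}

\title{Sharp Propagation of Chaos for Transport Ensemble Filters}
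\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Transport ensemble filters are interacting particle systems for hidden Markov models. They include the ensemble Kalman filter (EnKF) and the ensemble stochastic map filter (EnSMF). Jorgensen, Baptista, Hoffmann and Marzouk proved that the $N$ members of such a filter lie within $N^{-1/2}$ of i.i.d.\ mean-field particles. We show that any $M$ of the members lie within $\sqrt M/N$ of i.i.d.\ mean-field particles, provided that the noise has a regular density and the analysis map is invertible and regular in its parameters. More precisely, the law of $M$ trajectories is within $O(M/N)$ of the product law in every Wasserstein distance $W_p$, and the relative entropy of $M$ forecasts is $O(M^2/N^2)$. The dynamics and observation maps need only be Lipschitz. These rates are attained for every $M$ by the scalar linear-Gaussian EnKF, and neither additional hypothesis can be dropped. Under the original hypotheses alone, we lower the factor $(\log k)^{1+j/2}$ in their bound at time $j$ and confidence $1-1/k$ to $(\log k)^{(j+1)/2}$, and prove that this power is optimal.
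\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Problem Statement}
Let $\Psi:\R^n\to\R^n$ and $h:\R^n\to\R^m$, and consider the hidden Markov model
\begin{equation}\label{eq:model}
X^{j}=\Psi(X^{j-1})+\xi^{j-1},\qquad Y^j=h(X^j)+\eta^j,\qquad X^0\sim\mu^0 .
\end{equation}
An ensemble filter uses $N$ particles to approximate the law of $X^j$ given $Y^{1:j}=y^{1:j}$. Jorgensen, Baptista, Hoffmann and Marzouk \cite{JBHM} introduced the following class of \emph{transport ensemble filters} (TEFs). Start from independent $x^{a,0}_\ell\sim\mu^0$, $1\le\ell\le N$, and for $j\ge1$ set
\begin{equation}\label{eq:tef}
\begin{aligned}
x^{f,j}_\ell&=\Psi(x^{a,j-1}_\ell)+\xi^{j-1}_\ell, &
y^{f,j}_\ell&=h(x^{f,j}_\ell)+\eta^j_\ell,\\
\hat\mu^{f,j}_N&=\frac1N\sum_{\ell=1}^N\delta_{(x^{f,j}_\ell,y^{f,j}_\ell)}, \qquad&
x^{a,j}_\ell&=T^{\hat\mu^{f,j}_N}_{y^j}(x^{f,j}_\ell,y^{f,j}_\ell,\omega^j_\ell).
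\end{aligned}
\end{equation}
The variables $\xi^{j-1}_\ell,\eta^j_\ell$ are copies of the model noises, and the $\omega^j_\ell\in\R^{n_\omega}$ have a fixed law $\kappa$. All these inputs are independent of each other and of the observations. The analysis map $T$ specifies the algorithm. It is affine for the EnKF \cite{Evensen} and nonlinear for the EnSMF \cite{SBM}.

Let $\hat\mu^{a,j}_N$ be the empirical measure of the $x^{a,j}_\ell$. The main theorem of \cite{JBHM}, Theorem~3.1 there, couples it with the empirical measure $\tilde\mu^{a,j}_N$ of $N$ i.i.d.\ mean-field particles. For $N\ge(\log k)^2$ it gives, with probability at least $1-1/k$,
\begin{equation}\label{eq:old}
W_2\bigl(\hat\mu^{a,j}_N,\tilde\mu^{a,j}_N\bigr)\le C\,\frac{(\log k)^{1+j/2}}{\sqrt N},\qquad 1\le j\le J .
\end{equation}
The coupling moves each particle by about $N^{-1/2}$. It therefore gives the same rate for one member as for the whole ensemble. We address two questions.
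\begin{enumerate}
\item How close is a group of $M$ members to an i.i.d.\ sample, for each $1\le M\le N$?
\item What is the correct dependence on the confidence level in \eqref{eq:old}?
\end{enumerate}

\subsection{Related Work}
The mean-field limit of the EnKF goes back to Le~Gland, Monbet and Tran \cite{LMT} and Mandel, Cobb and Beezley \cite{MCB}. See \cite{AS,CMSV} for later estimates at the Monte Carlo rate. The closest work to ours is \cite{JBHM}, which also covers nonlinear analysis maps and random observations. We use its framework and its two basic assumptions.

Errors of order $1/N$ are known for certain expectations. Hoel, Shaimerdenova and Tempone \cite{HST} bound the bias of the EnKF at this order, for linear observations with Gaussian noise and twice differentiable dynamics and test functions. Del~Moral, Nasri and R\'emillard \cite{DNR} bound the bias of the sample covariance, uniformly in time, in linear-Gaussian models. These results do not estimate a Wasserstein distance between joint laws of particles.

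For mean-field diffusions, Lacker \cite{Lacker} discovered that the $M$-particle marginal has relative entropy $O(M^2/N^2)$, improving the rate $O(M/N)$ given by subadditivity. This was made uniform in time in \cite{LL}, and extended to smooth nonlinear dependence on the measure by Arnese and Lacker \cite{AL}. Those arguments use a Brownian noise that acts together with the interaction. In the analysis step of the EnKF or EnSMF, a deterministic map is estimated from the same particles that it then moves. Gao, Hu and Wen \cite{GHW} meet a related difficulty for backward equations and obtain the Wasserstein rate $M/N$ when the first-order dependence on the empirical measure vanishes. For an ensemble filter it does not vanish. We know of no earlier bound of order $M/N$ for a nonlinear ensemble filter.

Our proof uses several existing ideas: synchronous coupling \cite{Sznitman}, removal of particles as in the cavity method \cite{Talagrand}, and the comparison of $W_p$ with a negative Sobolev norm due to Peyre \cite{Peyre} and Ledoux \cite{Ledoux}. The principle that matching moments improve Wasserstein rates after smoothing appears in \cite{CN}.

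\subsection{Main Results}
Fix the observations. Let $P_{N,M}$ be the joint law of $M$ analysis trajectories up to time $J$, and let $\tilde P$ be the law of one mean-field trajectory. The coupling behind \eqref{eq:old} gives $W_2(P_{N,M},\tilde P^{\otimes M})\lesssim\sqrt{M/N}$. Our main result, Theorem~\ref{thm:main}, squares this rate:
\begin{equation}\label{eq:new}
W_p\bigl(P_{N,M},\tilde P^{\otimes M}\bigr)\lesssim \frac MN,\qquad 1\le M\le N,\quad p<\infty .
\end{equation}
The constant is polynomial in $p$ and in the size of the observations. Consequently, with high probability over particles and observations, $M$ members are within $\sqrt M/N$ of an i.i.d.\ sample (Corollary~\ref{cor:hp}). This is the rate of \eqref{eq:old} when $M=N$, is smaller whenever $M=o(N)$, and is $1/N$ for one member. We also obtain a bias of order $1/N$ for all Lipschitz test functions, and relative entropy $O(M^2/N^2)$ for the forecasts (Corollary~\ref{cor:kl}).

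Two hypotheses are added to those of \cite{JBHM}. The noises must have densities whose logarithmic gradient grows at most linearly, and the analysis map must be invertible and regular in the estimated covariance. Nothing further is asked of $\Psi$, $h$ or $\mu^0$. The hypothesis on the map holds for the EnKF and for the EnSMF with Tikhonov regularization. For the EnSMF with eigenvalue thresholding, it holds unless a mean-field eigenvalue equals the threshold. Section~\ref{sec:app} shows that \eqref{eq:new} is sharp for every $M$ and that it can fail if either hypothesis is removed.

The second question is answered under exactly the hypotheses of \cite{JBHM}. By Theorem~\ref{thm:conf}, the bound \eqref{eq:old} holds with the power $(j+1)/2$, for all $N\ge\log k$, and in every $W_p$. No smaller power is possible for this class of filters.

As in \cite{JBHM}, the horizon $J$ is finite, and the constants depend on $J$ and on the dimensions.

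\subsection{Notation and Basic Definitions}
We write $|\cdot|$ for the Euclidean norm of a vector, a matrix, or a tuple of these. Wasserstein distances refer to this norm, without normalization by the number of particles. For a random vector $Z$, let $\|Z\|_q=(\E|Z|^q)^{1/q}$ and $\|Z\|_{\psi_i}=\inf\{t>0:\E\exp(|Z|^i/t^i)\le2\}$ for $i=1,2$. Put $[N]=\{1,\dots,N\}$ and $a^{\otimes2}=aa^\top$. For vectors indexed by a finite set $I$, put
\[
\langle a\rangle_I=\frac1{|I|}\sum_{\ell\in I}a_\ell,\qquad
\Cov_I(a)=\langle a^{\otimes2}\rangle_I-\langle a\rangle_I^{\otimes2}.
\]
The constants $C,\alpha\ge1$ may increase from line to line. They depend only on
\[
\mathcal Q=(n,m,n_\omega,d,L,e_0,J),
\]
where $d$, $L\ge1$ and $e_0\ge0$ appear in the assumptions below. In particular, they do not depend on $M,N,p,q,k$, the constant $A$ introduced below, or the observations.

We use Bernstein's inequality \cite[Theorem~2.8.1]{Vershynin} in its integrated form: for i.i.d.\ vectors $Z_\ell$ of fixed dimension and $q\ge1$,
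\begin{equation}\label{eq:bern}
\|\langle Z\rangle_I-\E Z_1\|_q\le C\|Z_1\|_{\psi_1}\bigl(\sqrt{q/|I|}+q/|I|\bigr).
\end{equation}

\section{Mean-Field Approximation and Proof Strategy}

\subsection{The Mean-Field Dynamics}
Fix $y^{1:J}$. The mean-field particles use the same inputs as \eqref{eq:tef}, with the empirical forecast measure replaced by the law of the forecast. Thus $v^{a,0}_\ell=x^{a,0}_\ell$ and
\begin{equation}\label{eq:mf}
\begin{aligned}
v^{f,j}_\ell&=\Psi(v^{a,j-1}_\ell)+\xi^{j-1}_\ell, &
o^{f,j}_\ell&=h(v^{f,j}_\ell)+\eta^j_\ell,\\
\tilde\mu^{f,j}&=\Law(v^{f,j}_\ell,o^{f,j}_\ell),\qquad &
v^{a,j}_\ell&=T^{\tilde\mu^{f,j}}_{y^j}(v^{f,j}_\ell,o^{f,j}_\ell,\omega^j_\ell).
\end{aligned}
\end{equation}
This is the synchronous coupling of \cite{JBHM}. Write $\tilde\mu^{a,j}$ for the law of $v^{a,j}_1$ and $\tilde\mu^{a,j}_N$ for the empirical measure of the $v^{a,j}_\ell$. The path laws are
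\[
P_{N,M}=\Law\bigl((x^{a,j}_\ell)_{\ell\le M,\,0\le j\le J}\bigr),\qquad
\tilde P=\Law\bigl((v^{a,j}_1)_{0\le j\le J}\bigr).
\]
By exchangeability, any $M$ members have the law $P_{N,M}$. We measure the observations against the noiseless orbit:
\[
\bar x^0=0,\quad \bar x^j=\Psi(\bar x^{j-1}),\quad \bar y^j=h(\bar x^j),\qquad
R=1+\max_{j\le J}|y^j-\bar y^j| .
\]

\subsection{Idea of the Proof}
The particles interact only through a sequence $\hs=(\hat s^1,\dots,\hat s^J)$ of sample covariances. The synchronous coupling replaces $\hs$ by its limit $\ts$, from which it differs by order $N^{-1/2}$. We make this replacement in two steps.

First, replace $\hs$ by the covariances $\bS$ of the filter run without the first $M$ particles. These particles have total weight $M/N$ and their averages fluctuate by $M^{-1/2}$, so $|\hs-\bS|\lesssim\sqrt M/N$. The $M$ trajectories together move by $M/N$, and they become i.i.d.\ conditionally on $\bS$.

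Second, compare the resulting mixture of product laws with $\tilde P^{\otimes M}$. We describe the change of law by a flux, which can be averaged over $\Delta=\bS-\ts$ before its norm is taken. Its linear part then contributes $\sqrt M|\E\Delta|$, and its remainder contributes $M\E|\Delta|^2\lesssim M/N$. The bound $|\E\Delta|\lesssim1/N$ follows from the theorem at the previous time.

The second step is a second-order expansion, although $\Psi$ and $h$ are only Lipschitz. We put one derivative on the trajectory and the other on its density. The covariances are changed in chronological order, which ensures that the Jacobians produced by the first derivative are never differentiated again.

\section{Proving the Sharp Rates}

\subsection{Mean-Field Limit Statements}
The assumptions are stated in the subsections where they are first used. Assumptions~\ref{ass:dyn} and~\ref{ass:tef} are those of \cite{JBHM}. Assumptions~\ref{ass:noise} and~\ref{ass:map} are the additional conditions on the noise and the map.

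\begin{theorem}\label{thm:main}
Fix $J$ and $y^{1:J}$. Suppose that Assumptions~\ref{ass:dyn}, \ref{ass:tef}, \ref{ass:noise} and~\ref{ass:map} hold, the last with constant $A$. There are $C,\alpha$, depending only on $\mathcal Q$, such that for all $p\ge2$ and $1\le M\le N$,
\[
W_p\bigl(P_{N,M},\tilde P^{\otimes M}\bigr)\le C\,(pAR)^\alpha\,\frac MN .
\]
\end{theorem}

For random observations this gives a bound of the same form as \eqref{eq:old}.

\begin{corollary}\label{cor:hp}
Draw $y^{1:J}=Y^{1:J}$ from \eqref{eq:model}, and suppose that the assumptions of Theorem~\ref{thm:main} hold with the same $A$ for all observation paths. For each $k\ge2$ and $1\le M\le N$, the filter can be coupled with trajectories $z_1,\dots,z_M$, i.i.d.\ with law $\tilde P$ given $Y^{1:J}$, so that with probability at least $1-1/k$,
\begin{equation}\label{eq:hp}
\max_{j\le J}W_2\Bigl(\frac1M\sum_{\ell\le M}\delta_{x^{a,j}_\ell},\frac1M\sum_{\ell\le M}\delta_{z^j_\ell}\Bigr)
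\le C(A\log k)^\alpha\,\frac{\sqrt M}{N}.
\end{equation}
For the coupling chosen at $k=2$, the left side has expectation at most $CA^\alpha\sqrt M/N$.
\end{corollary}

\begin{proof}
Let $p=2+\log k$, and select a $W_p$-optimal coupling measurably in $y^{1:J}$ \cite[Corollary~5.22]{Villani}. The left side of \eqref{eq:hp} is at most $D/\sqrt M$, where $D^2=\sum_{\ell\le M}\sum_j|x^{a,j}_\ell-z^j_\ell|^2$. Theorem~\ref{thm:main} and the moment bound \eqref{eq:R} below give $\|D\|_p\le C(pA)^\alpha M/N$. Finally, $\mathbb P(D>e\|D\|_p)\le e^{-p}\le1/k$.
\end{proof}

\begin{corollary}\label{cor:kl}
In the setting of Theorem~\ref{thm:main}, let $1\le j\le J$. Every $1$-Lipschitz $F:\R^n\to\R$ satisfies
\[
\Bigl|\E\int F\,d\hat\mu^{a,j}_N-\int F\,d\tilde\mu^{a,j}\Bigr|\le \frac{C(AR)^\alpha}{N}.
\]
Moreover,
\begin{equation}\label{eq:kl}
\KL\Bigl(\Law\bigl((x^{f,j}_\ell,y^{f,j}_\ell)_{\ell\le M}\bigr)\,\Big\|\,(\tilde\mu^{f,j})^{\otimes M}\Bigr)\le C(AR)^\alpha\frac{M^2}{N^2},
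\end{equation}
and these two laws are within $C(AR)^\alpha M/N$ in total variation.
\end{corollary}

\begin{proof}
The first bound follows from the case $M=1$. For the second, couple $(x^{a,j-1}_\ell)_{\ell\le M}$ optimally in $W_2$ with $(z_\ell)\sim(\tilde\mu^{a,j-1})^{\otimes M}$. The simulated observations are generated by the same kernel under both laws, so they add no entropy. By joint convexity of relative entropy and Lemma~\ref{lem:shift}, the left side of \eqref{eq:kl} is at most
\[
C\,\E\sum_{\ell\le M}|\Psi(x^{a,j-1}_\ell)-\Psi(z_\ell)|^2\le C\,W_2^2(P_{N,M},\tilde P^{\otimes M}).
\]
The last assertion is Pinsker's inequality.
\end{proof}

The next result needs neither additional assumption.

\begin{theorem}\label{thm:conf}
Suppose that Assumptions~\ref{ass:dyn} and~\ref{ass:tef} hold, draw $y^{1:J}=Y^{1:J}$ from \eqref{eq:model}, and use the coupling \eqref{eq:mf}. Let $p\ge2$, $k\ge2$, $N\ge1$ and $q=p+\log k$. With probability at least $1-1/k$,
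\[
W_p\bigl(\hat\mu^{a,j}_N,\tilde\mu^{a,j}_N\bigr)\le C\Bigl(1+\frac qN\Bigr)^\alpha\frac{q^{(j+1)/2}}{\sqrt N}\qquad\text{for all }1\le j\le J .
\]
For $p=2$ and $N\ge\log k$ the right side is at most $C(\log k)^{(j+1)/2}/\sqrt N$. There are a model and a filter satisfying both assumptions for which, at every $j$, this power of $\log k$ cannot be lowered by any coupling.
\end{theorem}

The upper bound is proved in Subsection~\ref{sub:cov} and its optimality in Appendix~\ref{app:opt}.

\subsection{Controlling a Single Particle}
We restate the two assumptions of \cite{JBHM}, merging their constants into $L$ and $e_0$.

\begin{assumption}[Dynamics]\label{ass:dyn}
The maps $\Psi$ and $h$ are $L$-Lipschitz. The variables $X^0,\xi^j,\eta^j$ are independent and have $\psi_2$-norm at most $L$.
\end{assumption}

\begin{assumption}[Transport ensemble filter]\label{ass:tef}
The law $\kappa$ has $\psi_2$-norm at most $L$. There is an $L$-Lipschitz map $g:\R^{n+m}\to\R^d$ such that, with $\Lambda(\mu)=L(1+\Tr\Cov\mu)^{e_0}$, the following hold for all $\mu,\nu$ with finite second moments and all $y^\star,x,y,\omega$:
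\begin{enumerate}
\item[(a)] $T^\mu_{y^\star}$ is $\Lambda(\mu)$-Lipschitz in $(x,y,\omega)$;
\item[(b)] $|(T^\mu_{y^\star}-T^\nu_{y^\star})(x,y,\omega)|\le(\Lambda(\mu)+\Lambda(\nu))(|\omega|+|y-y^\star|)\,|\Cov(g_\sharp\mu)-\Cov(g_\sharp\nu)|$;
\item[(c)] $|T^\mu_{y^\star}(x,y,\omega)-x|\le\Lambda(\mu)(|\omega|+|y-y^\star|)$.
\end{enumerate}
\end{assumption}

Assumption~\ref{ass:dyn} gives $|X^j-\bar x^j|\le L|X^{j-1}-\bar x^{j-1}|+|\xi^{j-1}|$ and $|Y^j-\bar y^j|\le L|X^j-\bar x^j|+|\eta^j|$. Hence, for observations drawn from the model,
\begin{equation}\label{eq:R}
\|R\|_q\le C\sqrt q,\qquad q\ge1 .
\end{equation}

Appending $(x,y)$ to $g$ preserves (b), and we assume that this has been done. By (b), the map $T^\mu$ depends on $\mu$ only through $s=\Cov(g_\sharp\mu)$, so we write it as $T^s$. Since $\Tr\Cov\mu\le\Tr s$, after increasing $L$ conditions (a)--(c) hold with
\[
\Lambda(s)=L(1+|s|)^{e_0}.
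\]
Let $\mathcal C$ be the set of these matrices $s$, or any larger set to which the family $T^s$ has been extended with (a)--(c) in this form.

Collect the inputs of one particle in $\zeta=(x^0,(\xi^{j-1},\eta^j,\omega^j)_{j\le J})$. The inputs $\zeta_\ell$ are i.i.d.\ and $\|\zeta_\ell\|_{\psi_2}\le C$. Given any $\bs=(s^1,\dots,s^J)\in\mathcal C^J$, define functions of $(\zeta,\bs)$ by
\begin{equation}\label{eq:driven}
\begin{aligned}
u^j&=\Psi(x^{j-1})+\xi^{j-1}, & o^j&=h(u^j)+\eta^j,\\
x^j&=T^{s^j}_{y^j}(u^j,o^j,\omega^j),\qquad & G^j&=g(u^j,o^j)-g(\bar x^j,\bar y^j).
\end{aligned}
\end{equation}
Note that $x^j$ depends on $s^1,\dots,s^j$, whereas $u^j,o^j,G^j$ depend only on $s^1,\dots,s^{j-1}$.

\begin{lemma}\label{lem:one}
In each statement, let $B\ge1$ bound the norms of those entries of $\bs,\bs'$ on which the quantity depends.
\begin{enumerate}
\item[(i)] $x^j$ and $G^j$ are $CB^\alpha$-Lipschitz in $\zeta$.
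\item[(ii)] $|x^j-\bar x^j|$, $|o^j-y^j|$ and $|G^j|$ are at most $CB^\alpha(R+|\zeta|)$.
\item[(iii)] $|x^j(\zeta,\bs)-x^j(\zeta,\bs')|$ and, for $j<J$, $|G^{j+1}(\zeta,\bs)-G^{j+1}(\zeta,\bs')|$ are at most
\[
CB^\alpha(R+|\zeta|)\max_{i\le j}|s^i-s'^i| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows by composing Lipschitz maps. For (ii), iterate
\begin{gather*}
|u^j-\bar x^j|\le L|x^{j-1}-\bar x^{j-1}|+|\zeta|,\qquad |o^j-\bar y^j|\le L|u^j-\bar x^j|+|\zeta|,\\
|x^j-\bar x^j|\le|u^j-\bar x^j|+\Lambda(s^j)\bigl(|\zeta|+|o^j-\bar y^j|+R\bigr),
\end{gather*}
where the last line uses (c). For (iii), mark the quantities computed from $\bs'$ with a prime. By (a) and (b),
\[
|x^j-x'^j|\le CB^\alpha\bigl(|x^{j-1}-x'^{j-1}|+(|\omega^j|+|o'^j-y^j|)\,|s^j-s'^j|\bigr).
\]
Insert (ii) and iterate. Finally, $|G^{j+1}-G'^{j+1}|\le C|x^j-x'^j|$.
\end{proof}

\subsection{Bounding the Estimated Covariances}\label{sub:cov}
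This subsection uses only Assumptions~\ref{ass:dyn} and~\ref{ass:tef}. For nonempty $I\subset[N]$, define recursively in $j$
\[
\hat s^j_I=\Cov_I\bigl(G^j(\zeta_\ell,\hs_I)\bigr),\qquad \tilde s^j=\Cov G^j(\zeta_1,\ts).
\]
Thus $\hs_I$ is the sequence of covariances of the filter run with the particles in $I$ alone. With $\hs=\hs_{[N]}$ we have $x^{a,j}_\ell=x^j(\zeta_\ell,\hs)$ and $v^{a,j}_\ell=x^j(\zeta_\ell,\ts)$. Put $E_I=1+\langle|\zeta|^2\rangle_I$ and $E=E_{[N]}$. The \emph{residual} of a sequence $\bs$ is
\[
\rho^j(\bs)=\Cov_{[N]}\bigl(G^j(\zeta_\ell,\bs)\bigr)-s^j .
\]
The next lemma holds for every realization of the inputs, so $\bs$ may depend on them.

\begin{lemma}\label{lem:stab}
We have $|\ts|\le C$ and $|\hs_I|\le CE_I^\alpha$. For every $\bs\in\mathcal C^J$,
\[
|\hat s^j-s^j|\le C(E+|\bs|)^\alpha R^{j-1}\max_{i\le j}|\rho^i(\bs)| .
\]
\end{lemma}

\begin{proof}
Since $|\Cov_I(a)|\le\Tr\Cov_I(a)=\frac1{2|I|^2}\sum_{\ell,\ell'\in I}|a_\ell-a_{\ell'}|^2$, Lemma~\ref{lem:one}(i) gives
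\begin{equation}\label{eq:tr}
\Tr\Cov_I\bigl(G^j(\zeta_\ell,\bs)\bigr)\le C\bigl(1+\max_{i<j}|s^i|\bigr)^\alpha E_I .
\end{equation}
Induction on $j$ bounds $\hs_I$. The same argument with expectations bounds $\ts$. Next, Cauchy--Schwarz gives
\[
|\Cov_I(a)-\Cov_I(a')|\le\Bigl(\sqrt{\Tr\Cov_I(a)}+\sqrt{\Tr\Cov_I(a')}\Bigr)\langle|a-a'|^2\rangle_I^{1/2}.
\]
Apply this to $G^j(\zeta_\ell,\hs)$ and $G^j(\zeta_\ell,\bs)$. By \eqref{eq:tr} and Lemma~\ref{lem:one}(iii),
\[
|\hat s^j-s^j|\le|\rho^j(\bs)|+C(E+|\bs|)^\alpha R\max_{i<j}|\hat s^i-s^i| ,
\]
where the last term is absent for $j=1$. Iteration proves the claim.
\end{proof}

By Lemma~\ref{lem:one}(i), the centered vectors $a_\ell=G^j(\zeta_\ell,\ts)-\E G^j(\zeta_1,\ts)$ satisfy $\|a_\ell\|_{\psi_2}\le C$ for every observation path. Also $\rho^j(\ts)=\langle a^{\otimes2}-\E a_1^{\otimes2}\rangle_{[N]}-\langle a\rangle_{[N]}^{\otimes2}$. Hence \eqref{eq:bern} gives, uniformly in $y^{1:J}$,
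\begin{equation}\label{eq:rho}
\|\rho^j(\ts)\|_q\le C(1+q/N)^2\sqrt{q/N},\qquad \|E_I\|_q\le C(1+q/|I|).
\end{equation}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:conf}]
Lemmas~\ref{lem:one}(iii) and~\ref{lem:stab} give
\[
|x^{a,j}_\ell-v^{a,j}_\ell|\le CE^\alpha\,(R+|\zeta_\ell|)\,R^{j-1}\max_{i\le j}|\rho^i(\ts)| .
\]
Take norms over both particles and observations. By H\"older's inequality, \eqref{eq:R} and \eqref{eq:rho},
\[
\|x^{a,j}_\ell-v^{a,j}_\ell\|_q\le C(1+q/N)^\alpha q^{(j+1)/2}N^{-1/2}.
\]
Since $q\ge p$, we have $W_p^q(\hat\mu^{a,j}_N,\tilde\mu^{a,j}_N)\le\langle|x^{a,j}-v^{a,j}|^q\rangle_{[N]}$. So the same quantity bounds the $L^q$ norm of $W_p(\hat\mu^{a,j}_N,\tilde\mu^{a,j}_N)$. By Markov's inequality, this distance exceeds $eJ$ times the bound with probability at most $(eJ)^{-q}\le1/(Jk)$. Sum over $j$.
\end{proof}

For the rest of this section the observations are fixed. We write
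\[
Z=\cO(\varepsilon)\quad\text{if}\quad\|Z\|_q\le C(qR)^\alpha\varepsilon\ \text{ for all }q\ge2 .
\]
Such bounds are preserved by averaging, and $\cO(\varepsilon)\cO(\varepsilon')=\cO(\varepsilon\varepsilon')$ by H\"older's inequality. Lemma~\ref{lem:stab} and \eqref{eq:rho}, applied to the filter on $I$, show that
\begin{equation}\label{eq:sI}
\hs_I-\ts=\cO(|I|^{-1/2}).
\end{equation}
Define
\[
\bX_M(\bs)=\bigl(x^j(\zeta_\ell,\bs)\bigr)_{\ell\le M,\,0\le j\le J},\qquad
H=\Bigl(\sum_{\ell\le M}(R+|\zeta_\ell|)^4\Bigr)^{1/2}=\cO(\sqrt M).
\]
Then $\bX_M(\hs)\sim P_{N,M}$ and $\bX_M(\ts)\sim\tilde P^{\otimes M}$. By Lemma~\ref{lem:one}(iii),
\begin{equation}\label{eq:sync}
|\bX_M(\bs)-\bX_M(\bs')|\le C(1+|\bs|+|\bs'|)^\alpha H\,|\bs-\bs'| .
\end{equation}

\begin{proposition}[Removing $M$ particles]\label{prop:cavity}
Let $M\le N/2$, $I=[N]\setminus[M]$ and $\bS=\hs_I$. Then $\bS$ is independent of $\zeta_1,\dots,\zeta_M$, and
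\[
\hs-\bS=\cO(\sqrt M/N),\qquad \bX_M(\hs)-\bX_M(\bS)=\cO(M/N).
\]
\end{proposition}

\begin{proof}
Independence holds by construction. Fix $j$ and let $Z_\ell(\bs)=(G^j(\zeta_\ell,\bs),G^j(\zeta_\ell,\bs)^{\otimes2})$. By \eqref{eq:sI} and Lemma~\ref{lem:one}(ii),(iii), uniformly in $\ell\le N$,
\[
Z_\ell(\bS)=\cO(1),\qquad Z_\ell(\bS)-Z_\ell(\ts)=\cO(N^{-1/2}).
\]
The $Z_\ell(\ts)$ are i.i.d.\ with $\psi_1$-norm at most $CR^2$. By \eqref{eq:bern}, every nonempty $I'\subset[N]$ therefore satisfies
\begin{equation}\label{eq:avg}
\langle Z(\bS)\rangle_{I'}-\E Z_1(\ts)=\cO(|I'|^{-1/2}).
\end{equation}
It follows that
\[
\langle Z(\bS)\rangle_{[N]}-\langle Z(\bS)\rangle_I=\frac MN\bigl(\langle Z(\bS)\rangle_{[M]}-\langle Z(\bS)\rangle_I\bigr)=\cO(\sqrt M/N).
\]
A sample covariance of the $G^j$ is a fixed quadratic polynomial in the corresponding average of $Z$. Hence
\[
\rho^j(\bS)=\Cov_{[N]}\bigl(G^j(\zeta_\ell,\bS)\bigr)-\Cov_I\bigl(G^j(\zeta_\ell,\bS)\bigr)=\cO(\sqrt M/N).
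\]
Lemma~\ref{lem:stab} gives the first estimate, and \eqref{eq:sync} gives the second.
\end{proof}

\subsection{A Second-Order Bound for Mixtures of Product Laws}
We now introduce the two additional assumptions.

\begin{assumption}[Regular noise]\label{ass:noise}
For $1\le j\le J$, the noises $\xi^{j-1}$ and $\eta^j$ have positive $C^1$ densities $\varphi^{j-1}_\xi$ and $\varphi^j_\eta$. Each satisfies $|\nabla\log\varphi(z)|\le L(1+|z|)$.
\end{assumption}

Nondegenerate Gaussians and their finite mixtures satisfy this condition. No convexity or functional inequality is required. We only use the consequence
\begin{equation}\label{eq:logd}
|\log\varphi(z+z')-\log\varphi(z)|\le L(1+|z|+|z'|)\,|z'| .
\end{equation}

\begin{assumption}[Regular analysis map]\label{ass:map}
The set $\mathcal C$ can be taken to be the cone of positive semidefinite $d\times d$ matrices. There is $A\ge1$ such that the following hold for each $1\le j\le J$, all $s\in\mathcal C$ with $|s-\tilde s^j|\le1/A$, and all $x,y,\omega$. Here $r=1+|\omega|+|y-y^j|$.
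\begin{enumerate}
\item[(a)] The map $T^s_{y^j}(\cdot,y,\omega)$ is a $C^1$ diffeomorphism of $\R^n$. Its inverse $U^s_j(\cdot,y,\omega)$ is $A$-Lipschitz, and
\[
\Bigl|\log|\det\nabla_xU^s_j(x,y,\omega)|-\log|\det\nabla_xU^{\tilde s^j}_j(x,y,\omega)|\Bigr|\le Ar^2|s-\tilde s^j| .
\]
\item[(b)] On this set of matrices, $s\mapsto T^s_{y^j}(x,y,\omega)$ is the restriction of a $C^1$ function. The velocity at the output point $x$,
\[
V^s_j(x,y,\omega)=(\partial_sT^s_{y^j})\bigl(U^s_j(x,y,\omega),y,\omega\bigr),
\]
satisfies $|V^s_j|\le Ar$ and $|V^s_j-V^{\tilde s^j}_j|\le Ar^2|s-\tilde s^j|$ at $(x,y,\omega)$.
\end{enumerate}
\end{assumption}

All four assumptions are in force for the rest of this section. The aim of this subsection is the following estimate, in which the first-order term involves only the mean of the perturbation.

\begin{proposition}\label{prop:mix}
Let $\bS$ be a random element of $\mathcal C^J$ with moments of all orders, independent of $\zeta_1,\dots,\zeta_M$, and let $\Delta=\bS-\ts$. For $p\ge2$,
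\[
W_p\bigl(\Law\bX_M(\bS),\tilde P^{\otimes M}\bigr)\le C(pAR)^\alpha\Bigl(\sqrt M\,|\E\Delta|+M\bigl\|(1+|\Delta|)^\alpha|\Delta|^2\bigr\|_p\Bigr).
\]
\end{proposition}

We first bound a likelihood ratio. Consider the extended path
\[
w(\zeta,\bs)=\bigl(x^0,(x^j,o^j,\omega^j)_{1\le j\le J}\bigr)
\]
for a deterministic $\bs$ with $|\bs-\ts|\le1/A$. Given the past, $(u^j,o^j)$ has density $\varphi^{j-1}_\xi(u-\Psi(x^{j-1}))\,\varphi^j_\eta(o-h(u))$. Change variables from $u^j$ to $x^j$, with $o^j$ and $\omega^j$ fixed. With respect to $\mu^0\otimes(dx\,do\,\kappa(d\omega))^{\otimes J}$, the extended path then has the positive density
\begin{equation}\label{eq:dens}
\pi_{\bs}(w)=\prod_{j=1}^J\varphi^{j-1}_\xi\bigl(U^{s^j}_j-\Psi(x^{j-1})\bigr)\,\varphi^j_\eta\bigl(o^j-h(U^{s^j}_j)\bigr)\,\bigl|\det\nabla_xU^{s^j}_j\bigr| ,
\end{equation}
where $U^{s^j}_j$ is evaluated at $(x^j,o^j,\omega^j)$. Set
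\[
w_\ell=w(\zeta_\ell,\ts),\qquad \cL_{\bs}=\prod_{\ell\le M}\frac{\pi_{\bs}(w_\ell)}{\pi_{\ts}(w_\ell)} .
\]

\begin{lemma}\label{lem:lr}
There is $C_0\ge1$, depending only on $\mathcal Q$, with the following property. If $q\ge2$ and $|\bs-\ts|\le\varepsilon_q:=(4C_0qAR^2\sqrt M)^{-1}$, then
\[
\|\cL_{\bs}-1\|_q\le CqAR^2\sqrt M\,|\bs-\ts| .
\]
\end{lemma}

\begin{proof}
Let $\delta=\bs-\ts$, which we may assume is nonzero. Note that $|\delta|\le1/A$. Along $w_\ell$ we have $U^{\tilde s^j}_j=u^j$, and $r\le C(R+|\zeta_\ell|)$ by Lemma~\ref{lem:one}(ii). Suppressing $o^j$ and $\omega^j$, Assumptions~\ref{ass:map}(a) and~\ref{ass:tef}(b) give
\[
|U^{s^j}_j(x^j)-u^j|=\bigl|U^{s^j}_j(T^{\tilde s^j}_{y^j}u^j)-U^{s^j}_j(T^{s^j}_{y^j}u^j)\bigr|\le CA(R+|\zeta_\ell|)|\delta| .
\]
By \eqref{eq:logd}, the Lipschitz property of $h$, and the bound on the determinants, the variables $\lambda_\ell=\log(\pi_{\bs}/\pi_{\ts})(w_\ell)$ satisfy $|\lambda_\ell|\le CA(R+|\zeta_\ell|)^2|\delta|$. Choose $C_0$ so that
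\[
\E e^{|\lambda_\ell|/b}\le2\qquad\text{with } b=C_0AR^2|\delta| .
\]
Put $\tau=2\sqrt M\,b$. The hypothesis says that $\tau\le1/(2q)$. For $|t|\le1/(2b)$,
\begin{equation}\label{eq:mgf}
0\le\E\bigl(e^{t\lambda_1}-1-t\lambda_1\bigr)\le\tfrac12t^2\,\E\bigl[\lambda_1^2e^{|\lambda_1|/(2b)}\bigr]\le Ct^2b^2 .
\end{equation}
Since $\E e^{\lambda_1}=1$, the choice $t=1$ gives $|\E\lambda_1|\le Cb^2$. Now take $t=\pm1/\tau$, so that $1\le|t|\le1/(2b)$. Then \eqref{eq:mgf} gives $\E e^{t\lambda_1}\le1+Ct^2b^2\le1+C/M$. By independence, $\Sigma=\sum_{\ell\le M}\lambda_\ell$ satisfies $\E e^{|\Sigma|/\tau}\le C$. As $2q\le1/\tau$, we conclude that
\[
\|\cL_{\bs}-1\|_q=\|e^\Sigma-1\|_q\le\|\Sigma\|_{2q}\,\|e^{|\Sigma|}\|_{2q}\le Cq\tau .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mix}]
Write $K_p$ for any quantity of the form $C(pAR)^\alpha$. Let $\varepsilon=\varepsilon_{2p}$, so that $\varepsilon^{-1}\le K_p\sqrt M$.

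\emph{Step 1: the velocity of a trajectory.} Fix a deterministic $\bs=\ts+\delta\in\mathcal C^J$ with $|\delta|\le\varepsilon$. Join $\ts$ to $\bs$ by the $J$ consecutive segments
\[
\bs_j(t)=(s^1,\dots,s^{j-1},\ \tilde s^j+t\delta^j,\ \tilde s^{j+1},\dots,\tilde s^J),\qquad 0\le t\le1 .
\]
They stay in $\mathcal C^J$ and within $\varepsilon$ of $\ts$. On the $j$th segment, the states $x^0,\dots,x^{j-1}$ and the forecast $(u^j,o^j)$ do not depend on $t$, and
\[
\frac{d}{dt}x^j=V^{\tilde s^j+t\delta^j}_j(x^j,o^j,\omega^j)\,\delta^j .
\]

Let $\zeta^{>j}=(\xi^{i-1},\eta^i,\omega^i)_{i>j}$. Let $\Phi^j(x,\zeta^{>j})\in\R^{n(J+1)}$ be the trajectory that is zero before time $j$, equals $x$ at time $j$, and then follows \eqref{eq:driven} with the parameters $\tilde s^{j+1},\dots,\tilde s^J$. It is $C$-Lipschitz in $x$. Let $D^j(x,\zeta^{>j})$ be its derivative in $x$ where this exists, and zero elsewhere. This is a Borel function bounded by $C$.

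For each $t$, the state $x^j(\zeta,\bs_j(t))$ is independent of $\zeta^{>j}$, and it has a Lebesgue density by \eqref{eq:dens}. By the theorems of Rademacher and Fubini, it is almost surely a point of differentiability of $\Phi^j(\cdot,\zeta^{>j})$. So the chain rule applies almost surely.

The later inputs can be recovered from the extended path $w=w(\zeta,\bs_j(t))$: for $i>j$,
\[
\xi^{i-1}=U^{\tilde s^i}_i(x^i,o^i,\omega^i)-\Psi(x^{i-1}),\qquad
\eta^i=o^i-h\bigl(U^{\tilde s^i}_i(x^i,o^i,\omega^i)\bigr).
\]
These formulas involve neither $\delta$ nor $t$. Hence $D^j(x^j,\zeta^{>j})$ is a \emph{fixed} function of $w$, which we denote by $D^j(w)$. Write also $V^s_j(w)=V^s_j(x^j,o^j,\omega^j)$. We have shown that for each $t$, almost surely,
\begin{equation}\label{eq:vel}
\frac d{dt}\bigl(x^i(\zeta,\bs_j(t))\bigr)_{0\le i\le J}=D^j(w)\,V^{\tilde s^j+t\delta^j}_j(w)\,\delta^j,\qquad w=w(\zeta,\bs_j(t)).
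\end{equation}

\emph{Step 2: the flux.} Let $F\in C_c^\infty(\R^{nM(J+1)})$. By \eqref{eq:sync}, the function $t\mapsto F(\bX_M(\bs_j(t)))$ is Lipschitz with an integrable constant. Integrate its derivative, use Fubini's theorem and \eqref{eq:vel}, and for each $t$ change the law of the $M$ extended paths from $\pi_{\bs_j(t)}^{\otimes M}$ to $\pi_{\ts}^{\otimes M}$. Summing over $j$ gives
\begin{equation}\label{eq:flux}
\E F(\bX_M(\bs))-\E F(\bX_M(\ts))=\E\bigl[\nabla F(\bX_M(\ts))\cdot\beta_\delta\bigr],
\end{equation}
where the block of $\beta_\delta$ belonging to particle $\ell$ is
\[
(\beta_\delta)_\ell=\sum_{j=1}^J\int_0^1\cL_{\bs_j(t)}\,D^j(w_\ell)\,V^{\tilde s^j+t\delta^j}_j(w_\ell)\,\delta^j\,dt .
\]
Define a random linear map $\mathcal B$ by $(\mathcal B\delta)_\ell=\sum_jD^j(w_\ell)V^{\tilde s^j}_j(w_\ell)\delta^j$. Write $\cL V^s-V^{\tilde s}=(\cL-1)V^s+(V^s-V^{\tilde s})$. Assumption~\ref{ass:map}(b), with $r\le C(R+|\zeta_\ell|)$, gives
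\[
|\mathcal B\delta|\le CAH|\delta|,\qquad
|\beta_\delta-\mathcal B\delta|\le CAH|\delta|\Bigl(|\delta|+\sum_j\int_0^1|\cL_{\bs_j(t)}-1|\,dt\Bigr).
\]
Since $\|H\|_{2p}\le K_p\sqrt M$, H\"older's inequality and Lemma~\ref{lem:lr} with $q=2p$ yield
\begin{equation}\label{eq:rem}
\|\mathcal B\delta\|_p\le K_p\sqrt M\,|\delta|,\qquad \|\beta_\delta-\mathcal B\delta\|_p\le K_pM|\delta|^2 .
\end{equation}

\emph{Step 3: averaging.} Let $\Delta^\circ=\Delta\mathbf 1_{\{|\Delta|\le\varepsilon\}}$ and $\bS^\circ=\ts+\Delta^\circ$. Integrate \eqref{eq:flux} in $\delta$ against the law of $\Delta^\circ$. By independence, \eqref{eq:flux} holds with $\bS^\circ$ in place of $\bs$ and with the averaged flux $\bar\beta=\int\beta_\delta\,\Law(\Delta^\circ)(d\delta)$. Linearity of $\mathcal B$, Minkowski's inequality and \eqref{eq:rem} give
\[
\|\bar\beta\|_p\le K_p\bigl(\sqrt M\,|\E\Delta^\circ|+M\E|\Delta|^2\bigr)\le K_p\bigl(\sqrt M\,|\E\Delta|+M\E|\Delta|^2\bigr),
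\]
because $|\E\Delta^\circ|\le|\E\Delta|+\varepsilon^{-1}\E|\Delta|^2$. Apply Lemma~\ref{lem:peyre} to the vector field $\E[\bar\beta\mid\bX_M(\ts)=\cdot\,]$. Conditioning does not increase the $L^p$ norm, so
\[
W_p\bigl(\Law\bX_M(\bS^\circ),\tilde P^{\otimes M}\bigr)\le p\|\bar\beta\|_p .
\]

\emph{Step 4: large perturbations.} By \eqref{eq:sync},
\[
|\bX_M(\bS)-\bX_M(\bS^\circ)|\le CH(1+|\Delta|)^\alpha|\Delta|\mathbf 1_{\{|\Delta|>\varepsilon\}}\le C\varepsilon^{-1}H(1+|\Delta|)^\alpha|\Delta|^2 .
\]
Here $H$ is independent of $\Delta$, and $\varepsilon^{-1}\|H\|_p\le K_pM$. The triangle inequality completes the proof.
\end{proof}

\subsection{Proof of the Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use induction on $J$, for all $M$, $N$ and $p$ at once. For $J=0$ the two laws coincide. Assume the theorem for the horizon $J-1$.

\emph{Bias of the covariances.} We claim that for every ensemble size $N$,
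\begin{equation}\label{eq:bias}
|\E\hat s^j-\tilde s^j|\le C(AR)^\alpha/N,\qquad 1\le j\le J .
\end{equation}
Let $c^j=\E G^j(\zeta_1,\ts)$, $a_\ell=G^j(\zeta_\ell,\hs)-c^j$ and $\tilde a_\ell=G^j(\zeta_\ell,\ts)-c^j$. By exchangeability,
\begin{equation}\label{eq:split}
\E\hat s^j-\tilde s^j=\bigl(\E a_1^{\otimes2}-\E\tilde a_1^{\otimes2}\bigr)-\E\bigl[\langle a\rangle_{[N]}^{\otimes2}\bigr] .
\end{equation}
The proof of \eqref{eq:avg} also applies to $\hs$ and gives $\langle a\rangle_{[N]}=\cO(N^{-1/2})$. So the last term has norm at most $CR^\alpha/N$.

The vector $a_1$ is a $C$-Lipschitz function of $x^{a,j-1}_1$ and $(\xi^{j-1}_1,\eta^j_1)$, and $\tilde a_1$ is the same function of $v^{a,j-1}_1$ and these noises. The noises are independent of both states. The induction hypothesis with $M=1$ and $p=2$ therefore gives $W_2(\Law a_1,\Law\tilde a_1)\le C(AR)^\alpha/N$. The first term in \eqref{eq:split} has norm at most this distance times $\|a_1\|_2+\|\tilde a_1\|_2\le CR^\alpha$. This proves \eqref{eq:bias}.

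\emph{Large groups.} If $M>N/2$, then \eqref{eq:sI} and \eqref{eq:sync} give $\bX_M(\hs)-\bX_M(\ts)=\cO(\sqrt{M/N})$. This suffices, since $\sqrt{M/N}\le\sqrt2\,M/N$.

\emph{Small groups.} If $M\le N/2$, take $\bS$ from Proposition~\ref{prop:cavity}. It comes from a filter of size at least $N/2$. By \eqref{eq:sI} and \eqref{eq:bias}, the difference $\Delta=\bS-\ts$ satisfies $\Delta=\cO(N^{-1/2})$ and $|\E\Delta|\le C(AR)^\alpha/N$. Propositions~\ref{prop:cavity} and~\ref{prop:mix} now give
\begin{align*}
W_p(P_{N,M},\tilde P^{\otimes M})
&\le\|\bX_M(\hs)-\bX_M(\bS)\|_p+W_p\bigl(\Law\bX_M(\bS),\tilde P^{\otimes M}\bigr)\\
&\le C(pAR)^\alpha\Bigl(\frac MN+\frac{\sqrt M}N+\frac MN\Bigr).
\end{align*}
This closes the induction.
\end{proof}

\section{Applications to Filtering Algorithms}\label{sec:app}
We check Assumption~\ref{ass:map} for the two algorithms studied in \cite{JBHM}. The same algorithms supply the lower bounds.

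\subsection{Sharp Rates for the EnKF}
Take $g(x,y)=(x,y,h(x))$, and label the blocks of $s$ by these components. The EnKF map of \cite{JBHM} is
\[
T^s_{y^\star}(x,y)=x+K(s)(y^\star-y),\qquad K(s)=s_{xy}(s_{hh}+\Gamma)^{-1},
\]
where $\Gamma\succeq\lambda_{\min}I\succ0$ is the covariance of the observation noise.

\begin{theorem}\label{thm:enkf}
Under Assumptions~\ref{ass:dyn} and~\ref{ass:noise}, Theorem~\ref{thm:main} and Corollaries~\ref{cor:hp} and~\ref{cor:kl} hold for the EnKF. The constants $A,C,\alpha$ depend only on $n,m,L,J$ and $\lambda_{\min}$.
\end{theorem}

\begin{proof}
The gain $K$ is smooth near the positive semidefinite cone. On the cone, $K$ and its first two derivatives are bounded by $C(1+|s|)$. This gives Assumption~\ref{ass:tef} on the cone. The map is a translation in $x$, so Assumption~\ref{ass:map}(a) holds. Its velocity is $V^s_j\delta=(DK(s)\delta)(y^j-y)$. Since $|\ts|\le C$ for all observation paths by Lemma~\ref{lem:stab}, part (b) holds with a constant $A$.
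\end{proof}

The same proof covers the common variant with $s_{xh}$ in place of $s_{xy}$. The next result shows that the rates are sharp, and that the original hypotheses alone allow no improvement on $\sqrt{M/N}$.

\begin{proposition}\label{prop:lower}
Consider the EnKF with $n=m=1$, $\Psi(x)=h(x)=x$, $\mu^0=\delta_0$, $\Gamma=1$ and $J\ge2$. There are absolute constants $c,y_0,N_0>0$ such that the following hold for all $1\le M\le N$.
\begin{enumerate}
\item[(i)] Let the noises be standard Gaussian, $|y^1|\ge y_0$ and $N\ge2$. Then $W_2(P_{N,M},\tilde P^{\otimes M})\ge M/N$. For every coupling, the left side of \eqref{eq:hp} has $L^2$ norm at least $\sqrt M/N$ given the observations. The entropy in \eqref{eq:kl} is at least $cM^2/N^2$ at $j=2$.
\item[(ii)] Let the noises be uniform on $\{-1,1\}$, $y^1=2$ and $N\ge N_0$. Then $W_2(P_{N,M},\tilde P^{\otimes M})\ge c\sqrt{M/N}$.
\end{enumerate}
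Both conditions on $y^1$ have positive probability under the respective models.
\end{proposition}

\begin{proof}
Write $u_\ell=\xi^0_\ell$, $\eta_\ell=\eta^1_\ell$, $y=y^1$ and $\hat c=\Cov_{[N]}(u)$. Then
\[
x^{a,1}_\ell=u_\ell+\hat K(y-u_\ell-\eta_\ell),\qquad
\hat K=\frac{\hat c+N^{-1}\sum_\ell(u_\ell-\langle u\rangle_{[N]})\eta_\ell}{\hat c+1},
\]
and the mean-field gain is $1/2$.

(i) The statistic $Z_y=M^{-1/2}\sum_{\ell\le M}x^{a,1}_\ell$ is a $1$-Lipschitz function of the trajectories. Its mean-field counterpart is Gaussian with variance $1/2$. We have $Z_y=Z_0+\sqrt M\,y\hat K$. Reversing the signs of all inputs changes the sign of $Z_0$ and preserves $\hat K$, so
\[
\Var Z_y=\Var Z_0+My^2\Var\hat K .
\]
Conditioning on the $u_\ell$ gives $\Var\hat K\ge N^{-1}\E[\hat c/(1+\hat c)^2]$. The expectation is positive for each $N\ge2$ and tends to $1/4$. Hence $\Var\hat K\ge c_1/N$ with $c_1>0$.

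The distance $W_2$ between two real laws is at least the difference of their standard deviations. Theorem~\ref{thm:enkf} with $J=1$ and $y=0$ thus gives $\Var Z_0\ge1/2-C_1M/N$. Choose $y_0$ with $c_1y_0^2\ge C_1+3$. Then
\[
\Var Z_y\ge\tfrac12+3M/N\ge\bigl(2^{-1/2}+M/N\bigr)^2 ,
\]
which proves the first claim. The second follows because $W_2$ between two empirical measures is at least the distance between their means.

At $j=2$, the statistic $M^{-1/2}\sum_{\ell\le M}x^{f,2}_\ell$ has variance $\frac32t$ with $t\ge1+2M/N$. Its mean-field counterpart is Gaussian with variance $\frac32$. Gaussians maximize entropy at a given variance. By data processing, the relative entropy is therefore at least $\frac12(t-1-\log t)\ge cM^2/N^2$.

(ii) The mean-field particles $1+(u_\ell-\eta_\ell)/2$ are integers. On the event $\{u_1=\eta_1=-1\}$, which has probability $1/4$, we have $x^{a,1}_1=1+4(\hat K-1/2)$. Conditionally on this event, the central limit theorem gives $\sqrt N(\hat K-1/2)\Rightarrow\mathcal N(0,1/4)$. Hence $\E\operatorname{dist}(x^{a,1}_1,\mathbb Z)^2\ge c^2/N$ for large $N$. Sum over the $M$ particles.
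\end{proof}

\subsection{Sharp Rates for the EnSMF}
For $1\le i\le n$, let $f_i(x_{1:i-1},y)$ be a vector of features. As in \cite{JBHM}, we assume that each $f_i$ is $L$-Lipschitz and is continuously differentiable in $x$. For coefficients $\theta=(\theta_i)_{i\le n}$, put $\mathsf F_\theta(x,y)=(\theta_i^\top f_i(x_{1:i-1},y))_{i\le n}$. The stochastic map sends $(x,y)$ to the solution $z$ of the triangular system
\begin{equation}\label{eq:sm}
z-\mathsf F_\theta(z,y^\star)=x-\mathsf F_\theta(x,y).
\end{equation}
With $g=(x,y,f_1,\dots,f_n)$ and a regularization level $\sigma>0$, the coefficients are
\[
\theta_i(s)=(s_{f_if_i}+\sigma I)^{-1}s_{f_ix_i}\qquad\text{or}\qquad
\theta_i(s)=(s_{f_if_i}\vee\sigma)^{-1}s_{f_ix_i}.
\]
The first choice is Tikhonov regularization. In the second, which is the one used in \cite{JBHM}, $B\vee\sigma$ is obtained from $B$ by raising all eigenvalues below $\sigma$ to $\sigma$. Let $\gamma$ be the minimum of $1$ and the distance from $\sigma$ to the spectra of the matrices $\tilde s^j_{f_if_i}$, $i\le n$, $j\le J$.

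\begin{theorem}\label{thm:ensmf}
Suppose that Assumptions~\ref{ass:dyn} and~\ref{ass:noise} hold, and let the constants also depend on $\sigma$. With Tikhonov regularization, Theorem~\ref{thm:main} and both corollaries hold for the EnSMF with $A=C$. With thresholding, Theorem~\ref{thm:main} and Corollary~\ref{cor:kl} hold with $A=C\gamma^{-3}$ for every observation path with $\gamma>0$.
\end{theorem}

\begin{proof}
\emph{Dependence on $\theta$.} Write $B_\theta$ for any quantity of the form $C(1+|\theta|)^\alpha$. The matrix $\nabla_x\mathsf F_\theta$ is strictly lower triangular. Solving coordinate by coordinate shows that $x\mapsto x-\mathsf F_\theta(x,y)$ is a $C^1$ diffeomorphism with determinant one. Its inverse Jacobian $\sum_{i<n}(\nabla_x\mathsf F_\theta)^i$ is bounded by $B_\theta$. Hence the map \eqref{eq:sm} is $B_\theta$-Lipschitz in $(x,y)$. As a function of $x$ it is a diffeomorphism with determinant one and a $B_\theta$-Lipschitz inverse. Since $z=x$ when $y=y^\star$, we also have $|z-x|\le B_\theta|y-y^\star|$.

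Differentiating \eqref{eq:sm} in the direction $\dot\theta$ gives
\begin{equation}\label{eq:smvel}
\dot z=\bigl(I-\nabla_x\mathsf F_\theta(z,y^\star)\bigr)^{-1}\bigl(\mathsf F_{\dot\theta}(z,y^\star)-\mathsf F_{\dot\theta}(x,y)\bigr),
\qquad|\dot z|\le B_\theta|y-y^\star||\dot\theta| .
\end{equation}
Now hold the output $z$ fixed and vary $\theta$. The inverse map is \eqref{eq:sm} with $y$ and $y^\star$ interchanged, so $|\partial_\theta x|\le B_\theta|y-y^\star|$. The first factor in \eqref{eq:smvel} is a polynomial in $\theta$ with bounded coefficients. The second is bounded by $B_\theta|y-y^\star||\dot\theta|$ and is $C|\dot\theta|$-Lipschitz in $x$. So the velocity at $z$ is locally Lipschitz in $\theta$, with constant $B_\theta|y-y^\star||\dot\theta|$. No second derivatives of the features are involved.

\emph{Dependence on $s$.} Thresholding is the Frobenius projection onto $\{B\succeq\sigma I\}$, so it is $1$-Lipschitz. Both choices therefore satisfy $|\theta(s)|\le C|s|$ and $|\theta(s)-\theta(s')|\le C(1+|s|)|s-s'|$ on the cone. Together with the bounds above, this gives Assumption~\ref{ass:tef} on the cone, and hence $|\ts|\le C$. By the chain rule, Assumption~\ref{ass:map} now follows from a bound on the second derivative of $\theta(s)$ near $\tilde s^j$.

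For Tikhonov regularization this derivative is bounded by $C$. For thresholding, let $|s-\tilde s^j|\le\gamma/2$. By Weyl's inequality, the spectrum of $B=s_{f_if_i}$ stays at distance at least $\gamma/2$ from $\sigma$. Thus
\[
B\vee\sigma=\sigma I+\frac1{2\pi\mathrm i}\oint(\lambda-\sigma)(\lambda I-B)^{-1}\,d\lambda .
\]
The contour is a fixed rectangle of bounded size, with left side on $\operatorname{Re}\lambda=\sigma$, that encloses the eigenvalues above $\sigma$ and keeps distance at least $\gamma/2$ from the spectrum. Differentiating twice under the integral gives the bound $C\gamma^{-3}$. Since the first derivative of $B\vee\sigma$ is bounded, the second derivative of $\theta(s)$ is also at most $C\gamma^{-3}$.
\end{proof}

The condition $\gamma>0$ cannot be removed. In particular, Assumption~\ref{ass:map} cannot be dropped from Theorem~\ref{thm:main}.

\begin{proposition}
In the Gaussian model of Proposition~\ref{prop:lower}, use the thresholded EnSMF with the single feature $f_1(y)=y$ and $\sigma=2$. Then $W_1(P_{N,1},\tilde P)\ge c|y^1|/\sqrt N$ for some $c>0$ and all large $N$.
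\end{proposition}

\begin{proof}
At time $1$ we have $o_\ell=u_\ell+\eta_\ell$ and $\hat\theta=\hat s_{xy}/\max(\hat s_{yy},2)$, while the mean-field coefficient is $1/2$. Since $\E[u_\ell\mid o_1,\dots,o_N]=o_\ell/2$,
\[
\E\hat\theta=\tfrac12-\tfrac14\,\E(2-\hat s_{yy})_+ .
\]
The central limit theorem gives $\E(2-\hat s_{yy})_+\ge4c/\sqrt N$ for large $N$. By sign symmetry, $\E x^{a,1}_1=y^1\E\hat\theta$, whereas $\E v^{a,1}_1=y^1/2$.
\end{proof}

\appendix
\section{Auxiliary Results}

\subsection{A Transport Inequality}
The following inequality is due to Peyre \cite{Peyre} for $p=2$ and to Ledoux \cite{Ledoux} for general $p$. We include the short proof of the form used above.

\begin{lemma}\label{lem:peyre}
Let $p>1$, and let $\nu_0,\nu_1$ be probability measures on $\R^D$ with finite $p$th moments. Suppose that a vector field $\beta\in L^p(\nu_0)$ satisfies $\int F\,d(\nu_1-\nu_0)=\int\nabla F\cdot\beta\,d\nu_0$ for all $F\in C_c^\infty(\R^D)$. Then $W_p(\nu_0,\nu_1)\le p\|\beta\|_{L^p(\nu_0)}$.
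\end{lemma}

\begin{proof}
By \cite[Theorem~8.3.1]{AGS}, a narrowly continuous curve of such measures that solves $\partial_t\nu_t+\operatorname{div}(v_t\nu_t)=0$ satisfies $W_p(\nu_0,\nu_1)\le\int_0^1\|v_t\|_{L^p(\nu_t)}\,dt$. Take $\nu_t=(1-t)\nu_0+t\nu_1$ and $v_t=\beta\,d\nu_0/d\nu_t$. Since $d\nu_0/d\nu_t\le(1-t)^{-1}$, we have $\|v_t\|_{L^p(\nu_t)}\le(1-t)^{-1+1/p}\|\beta\|_{L^p(\nu_0)}$. Integrate in $t$.
\end{proof}

\subsection{The Entropy of a Shift}

\begin{lemma}\label{lem:shift}
Let $\xi$ have a positive density $\varphi$ satisfying \eqref{eq:logd}, with $\|\xi\|_{\psi_2}\le L$. Then $\KL(\varphi\,\|\,\varphi(\cdot+z))\le C|z|^2$ for all $z$.
\end{lemma}

\begin{proof}
The entropy is $-\E\lambda$, where $\lambda=\log\varphi(\xi+z)-\log\varphi(\xi)$. If $|z|\ge1$, then \eqref{eq:logd} gives $\E|\lambda|\le C|z|^2$. If $|z|\le1$, then $|\lambda|\le L(2+|\xi|)|z|$. Since $\E e^\lambda=1$,
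\[
-\E\lambda=\E(e^\lambda-1-\lambda)\le\tfrac12\E\bigl[\lambda^2e^{|\lambda|}\bigr]\le C|z|^2.\qedhere
\]
\end{proof}

\subsection{Optimality of the Confidence Exponent}\label{app:opt}
We prove the last assertion of Theorem~\ref{thm:conf}. Take $n=m=1$, $\Psi(x)=x$, $h=0$, $\mu^0=\delta_0$, $\xi^j=0$ and standard Gaussian $\eta^j$. The observations $Y^j$ are then i.i.d.\ standard Gaussian. Define
\[
T^\mu_{y^\star}(x,y)=x+\theta(\mu)(y^\star-y),\qquad \theta(\mu)=\Cov_{(X,Y)\sim\mu}\bigl(\sin(X+Y),\cos Y\bigr).
\]
Since $|\theta|\le1$, Assumptions~\ref{ass:dyn} and~\ref{ass:tef} hold with $g(x,y)=(\sin(x+y),\cos y)$. Since $\Cov(\sin\eta,\cos\eta)=0$, the mean-field particles stay at $0$. For every coupling, therefore,
\[
W_2(\hat\mu^{a,j}_N,\tilde\mu^{a,j}_N)\ge|\langle x^{a,j}\rangle_{[N]}| .
\]

Write $\hat\theta^j=\theta(\hat\mu^{f,j}_N)$, so that $x^{a,j}_\ell=\sum_{i\le j}\hat\theta^i(Y^i-\eta^i_\ell)$. Let $\Cov_{[N]}(\cdot,\cdot)$ denote the sample cross-covariance. Use $|\sin(x+\eta)-\sin\eta-x\cos\eta|\le x^2/2$. By induction on $j$, we get $\hat\theta^j=O_{\mathbb P}(N^{-1/2})$ and
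\[
\hat\theta^j=\Cov_{[N]}(\sin\eta^j,\cos\eta^j)+\sum_{i<j}\hat\theta^i\,\Cov_{[N]}\bigl((Y^i-\eta^i)\cos\eta^j,\cos\eta^j\bigr)+O_{\mathbb P}(N^{-1}).
\]
The covariances in the sum converge in probability to $c_0Y^i$, where $c_0=\Var\cos\eta>0$. The first terms, multiplied by $\sqrt N$, converge jointly in law to independent nondegenerate centered Gaussians $Z^j$, independent of the observations. Hence $\sqrt N\langle x^{a,j}\rangle_{[N]}$ converges in law to $\Xi^j$, where
\[
\Xi^0=0,\qquad \Xi^j=\Xi^{j-1}+Y^j\bigl(Z^j+c_0\Xi^{j-1}\bigr).
\]

Let $t\ge1$. The event that $Y^1,\dots,Y^j,Z^1$ exceed $t$ and $Z^2,\dots,Z^j$ are positive has probability at least $e^{-C_jt^2}$. On this event $\Xi^j>c_0^{j-1}t^{j+1}$. For large $k$, take $t^2=\log k/(2C_j)$, so that the probability is at least $k^{-1/2}>1/k$. By the portmanteau theorem, for all sufficiently large $N$,
\[
\mathbb P\Bigl(W_2(\hat\mu^{a,j}_N,\tilde\mu^{a,j}_N)>c_j\frac{(\log k)^{(j+1)/2}}{\sqrt N}\Bigr)>\frac1k ,
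\]
with $c_j>0$ independent of $k$. This excludes every smaller power of $\log k$. \qed

\begin{thebibliography}{99}

\bibitem{AS} O.~Al-Ghattas and D.~Sanz-Alonso, \emph{Non-asymptotic analysis of ensemble Kalman updates: effective dimension and localization}, Inf. Inference \textbf{13} (2024), iaad043.

\bibitem{AGS} L.~Ambrosio, N.~Gigli and G.~Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed., Birkh\"auser, 2008.

\bibitem{AL} M.~Arnese and D.~Lacker, \emph{Sharp propagation of chaos for mean field Langevin dynamics, control, and games}, arXiv:2603.10988, 2026.

\bibitem{CMSV} E.~Calvello, P.~Monmarch\'e, A.~M. Stuart and U.~Vaes, \emph{Accuracy of the ensemble Kalman filter in the near-linear setting}, SIAM J. Numer. Anal. \textbf{64} (2026), 391--429.

\bibitem{CN} H.-B. Chen and J.~Niles-Weed, \emph{Asymptotics of smoothed Wasserstein distances}, Potential Anal. \textbf{56} (2022), 571--595.

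\bibitem{DNR} P.~Del~Moral, B.~Nasri and B.~R\'emillard, \emph{Fluctuations and long-time stability of multivariate ensemble Kalman filters}, arXiv:2601.17392, 2026.

\bibitem{Evensen} G.~Evensen, \emph{The ensemble Kalman filter: theoretical formulation and practical implementation}, Ocean Dynam. \textbf{53} (2003), 343--367.

\bibitem{GHW} S.~Gao, Y.~Hu and J.~Wen, \emph{Sharp propagation of chaos for mean-field backward stochastic differential equations}, arXiv:2609.15798, 2026.

\bibitem{HST} H.~Hoel, G.~Shaimerdenova and R.~Tempone, \emph{Multilevel ensemble Kalman filtering based on a sample average of independent EnKF estimators}, arXiv:2002.00480, 2020.

\bibitem{JBHM} F.~J.~N. Jorgensen, R.~Baptista, F.~Hoffmann and Y.~Marzouk, \emph{Quantitative Wasserstein propagation of chaos for transport ensemble filters}, arXiv:2606.25346, 2026.

\bibitem{Lacker} D.~Lacker, \emph{Hierarchies, entropy, and quantitative propagation of chaos for mean field diffusions}, Probab. Math. Phys. \textbf{4} (2023), 377--432.

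\bibitem{LL} D.~Lacker and L.~Le~Flem, \emph{Sharp uniform-in-time propagation of chaos}, arXiv:2205.12047, 2022.

\bibitem{Ledoux} M.~Ledoux, \emph{On optimal matching of Gaussian samples}, Zap. Nauchn. Sem. POMI \textbf{457} (2017), 226--264.

\bibitem{LMT} F.~Le~Gland, V.~Monbet and V.-D. Tran, \emph{Large sample asymptotics for the ensemble Kalman filter}, The Oxford Handbook of Nonlinear Filtering, Oxford University Press, 2011, 598--631.

\bibitem{MCB} J.~Mandel, L.~Cobb and J.~D. Beezley, \emph{On the convergence of the ensemble Kalman filter}, Appl. Math. \textbf{56} (2011), 533--541.

\bibitem{Peyre} R.~Peyre, \emph{Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance}, ESAIM Control Optim. Calc. Var. \textbf{24} (2018), 1489--1501.

\bibitem{SBM} A.~Spantini, R.~Baptista and Y.~Marzouk, \emph{Coupling techniques for nonlinear ensemble filtering}, SIAM Rev. \textbf{64} (2022), 921--953.

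\bibitem{Sznitman} A.-S. Sznitman, \emph{Topics in propagation of chaos}, Lecture Notes in Math. 1464, Springer, 1991, 165--251.

\bibitem{Talagrand} M.~Talagrand, \emph{Mean Field Models for Spin Glasses, Volume I}, Springer, 2011.

\bibitem{Vershynin} R.~Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.

\bibitem{Villani} C.~Villani, \emph{Optimal Transport: Old and New}, Springer, 2009.

\end{thebibliography}

\end{document}
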